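# Testing Orthogonal Shapes by Counting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Romanik and Salzberg showed that disjoint rectangles, orthogonal polygons and orthogonal polyhedra can be verified with linearly many point probes. We give short proofs of all four of their theorems, with objects taken to be finite unions of closed axis-parallel boxes. One pigeonhole argument tests $n$ disjoint boxes in $E^d$ with $n(2d+2)$ points. This gives their bound of $6n$ in the plane and lowers their bound of $n(4d+2)$ to the optimum. For general shapes with $n$ vertices, an alternating sum over the corners of a box replaces their analysis of thin strips. It gives their bound of $3n$ in the plane, where a meeting of two convex corners counts twice, and it lowers their bound in space from $8n$ to $6n$. The last proof also covers a type of vertex at which the original test fails.

**Keywords:** Testing, point probes, teaching, orthogonal polyhedra

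## 1 Introduction

An inspector holds the drawing of a part and can ask, of any point in space, whether the manufactured part occupies it. Finitely many such questions cannot exclude a large defect that lies between the points examined. They can, however, if the part is known to have a limited number of pieces or corners. The inspector forces all of these to appear where the drawing puts them, and then none is left over to build a defect.

Problems of this kind belong to geometric probing; see Romanik's survey [Rom95], and Arkin et al. [ABM+97] for arbitrary simple polygons. They also arise in machine learning, where a teacher selects examples that single out a concept. Romanik and Smith [RS90] and Goldman and Kearns [GK91] showed that $2d+2$ points suffice for one box in $E^d$. Families of boxes have since been studied in other models, in which the learner has a preference order [GKR+17] or each box carries its own label [BMSS26].

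The work closest to ours is that of Romanik and Salzberg [RS95]. We reprove its four theorems, with the following test set sizes.

| Class | [RS95] | This paper |
|---|---|---|
| $n$ disjoint rectangles in $E^2$ | $6n$ | $6n$ (Theorem 1) |
| $n$ disjoint boxes in $E^d$ | $n(4d+2)$ | $n(2d+2)$ (Theorem 1) |
| orthogonal objects in $E^2$ with $n$ vertices | $3n$ | $3n$ (Theorem 2) |
| orthogonal objects in $E^3$ with $n$ vertices | $8n$ | $6n$ (Theorem 3) |

Their proof for rectangles in the plane recovers the way the positive points are paired. It shows that a directed graph on the rectangles is acyclic, extracts a "top" rectangle, and proceeds by induction. Top rectangles need not exist in space, so they give a second proof for higher dimensions, which surrounds each of two positive points per box with $2d$ negative points. We surround only one of the two. The pairing problem then disappears, and one short count covers every dimension.

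For general shapes we keep their plan of forcing a vertex near each vertex of the model, and we keep their planar test points. They go on to describe and count the thin strips that may escape the test. We use instead one identity, which writes an object as a weighted sum of orthants. This representation is known from solid modeling [ES98], as are two facts behind our use of it: an orthogonal shape is determined by its vertices of odd weight [AA97, BMP99], and also by its vertices together with one label at each [BMP99]. We prove the approximate forms that we need, and no proof below relies on a cited result.

Throughout, objects are closed, so a probe on the boundary answers "positive". The convention is left implicit in [RS95]. In Section 5 we show that some such convention is necessary in three dimensions.

## 2 Testability

A *box*, or *rectangle*, in $E^d$ is a product of $d$ closed bounded intervals of positive length. An *orthogonal object* is a nonempty finite union of boxes. It may have holes and may be disconnected. We write $p(x)=1$ if $x\in p$ and $p(x)=0$ otherwise, and $V$ denotes volume.

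**Definition** [RS95]. An object $p$ is *consistent* with a target $q$ on a set $T$ if $p(t)=q(t)$ for all $t\in T$. A point of $T$ is *positive* if it lies in $q$ and *negative* otherwise. A class $Q$ is *$k$-testable* if, given $q\in Q$ and $\epsilon>0$, one can produce a set of at most $k$ points such that every $p\in Q$ consistent with $q$ on them satisfies $V(p\triangle q)\le\epsilon$.

One choice of scale serves for all our tests. Write the target $q$ as a union of boxes, and consider the hyperplanes that contain faces of these boxes. Let $g$ be the least and $L$ the greatest distance between two distinct parallel ones. With $n$ the parameter of the class, put

$$\alpha=\min\left(\frac g5,\ \frac{\epsilon}{4dn(2L)^{d-1}}\right).$$

## 3 Disjoint Rectangles

**Theorem 1.** For all $n,d\ge1$, the class $R_n^d$ of unions of $n$ pairwise disjoint closed boxes in $E^d$ is $n(2d+2)$-testable. In particular, $R_n^2$ is $6n$-testable.

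**Proof.** Let $q=r_1\cup\dots\cup r_n$. Obtain $r_i^+$ and $r_i^-$ by moving every face of $r_i$ outward and inward, respectively, by $\alpha$. Since $2\alpha<g$, each $r_i^-$ is a box and the $r_i^+$ are pairwise disjoint. Take two opposite corners $a_i,b_i$ of $r_i^-$ as positive test points. As negative test points, take the $2d$ points where the axis-parallel lines through $a_i$ meet the boundary of $r_i^+$.

Let $p\in R_n^d$ be consistent, and let $s_i$ be the box of $p$ containing $a_i$. Then $s_i\subseteq r_i^+$. Indeed, $s_i$ is a product of intervals, so if it reached beyond a face of $r_i^+$ it would contain the negative point on that face.

It follows that $s_1,\dots,s_n$ are distinct, so they are all the boxes of $p$. The only one that can contain $b_i$ is $s_i$. Hence

$$r_i^-\subseteq s_i\subseteq r_i^+ .$$

Thus $p\triangle q$ lies in the union of the $n$ shells $r_i^+\setminus r_i^-$. Each shell is covered by $2d$ boxes of thickness $2\alpha$ whose other sides are at most $2L$. The error is therefore at most $4dn\alpha(2L)^{d-1}\le\epsilon$. Theorem 1 □

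The bound is optimal, by the argument given for the plane in [RS95]. We stay in the class if we push one face of one box outward by $g/3$, or if we remove the first or last third of one box along the first axis. These $n(2d+2)$ changes affect pairwise disjoint regions of positive volume. For small $\epsilon$, each region must contain a test point.

## 4 Vertices and Alternating Sums

Near any point $v$, an orthogonal object is a union of closed orthants with apex $v$. We call $v$ a *vertex* if membership in this union depends on all $d$ coordinates. Equivalently, boundary faces perpendicular to all $d$ axes meet at $v$, which is the notion used in [RS95]. Each coordinate of a vertex is an endpoint of the corresponding interval of some box of the object, so there are finitely many vertices. Any other point of the object is the midpoint of a segment contained in the object. Hence the object lies in the convex hull of its vertices.

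A vertex in the plane is *convex*, *concave* or *double* according as the object fills one quadrant, three quadrants or two opposite quadrants. As in [RS95], a double vertex in the plane is counted twice, and each vertex in space is counted once. Let $O_n^d$, for $d=2,3$, be the class of orthogonal objects in $E^d$ with $n$ vertices.

For a box $B=\prod_j[a_j,b_j]$ and a function $f$, define the *alternating sum*

$$\Delta_B f=\sum_{c\text{ a corner of }B}(-1)^{\#\{j\,:\,c_j=a_j\}}f(c).$$

If $B$ is cut into a grid of cells, then $\Delta_Bf$ is the total of the alternating sums of the cells, because the terms on each cut cancel.

**Lemma 1.** Let $p$ be an orthogonal object and $B$ a box.

(a) If $B$ contains no vertex of $p$, then $\Delta_Bp=0$.

(b) In the plane, if $B$ contains $k$ vertices of $p$, then $|\Delta_Bp|\le k$. If none of them is on the boundary of $B$, then also $\Delta_Bp\equiv k\pmod 2$.

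**Proof.** (a) Every point of $B$ has a neighborhood in which $p$ is independent of some coordinate. By compactness we can cut $B$ into cells that each lie in such a neighborhood. In each cell the terms cancel in pairs.

(b) Cut $B$ finely by lines that avoid the vertices. By (a), only cells containing a vertex contribute. At a convex or concave vertex, $p$ or $1-p$ is locally a product $\phi(x)\psi(y)$ of $0/1$ functions, so the contribution has absolute value at most $1$. At a double vertex the trivial bound $2$ suffices. If a vertex is interior to its cell, the cell has one corner in each open quadrant. Its contribution is then odd for a convex or concave vertex and even for a double one. Lemma 1 □

Now fix a target $q\in O_n^d$. Around each vertex $v$ of $q$ place the cubes

$$C_v=v+[-\alpha,\alpha]^d,\qquad K_v=v+[-2\alpha,2\alpha]^d .$$

Since $4\alpha<g$, the $K_v$ are pairwise disjoint, and within $K_v$ the target is a union of closed orthants at $v$. Call a point $x$ *clear* if $|x_j-v_j|\ge2\alpha$ for every $j$ and every vertex $v$ of $q$. We compare points coordinatewise.

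**Lemma 2.** Suppose every vertex of an orthogonal object $p$ lies in some $C_v$, and put $\mu(v)=\Delta_{K_v}(p-q)$. Then for every clear point $x$,

$$p(x)-q(x)=\sum_{v\le x}\mu(v),\tag{1}$$

where $v$ runs over the distinct vertices of $q$. If every $\mu(v)$ is even, then $V(p\triangle q)\le\epsilon$.

**Proof.** Let $B=\prod_j[-M,x_j]$ with $M$ large. All corners of $B$ other than $x$ lie outside $p$ and $q$, so $\Delta_B(p-q)=p(x)-q(x)$. Cut $B$ along the hyperplanes containing the faces of the cubes $K_v$. Since $x$ is clear, each cell either is a cube $K_v$ with $v\le x$ or misses the interiors of all the $K_v$. A cell of the second kind contains no vertex of $p$ or $q$, so it contributes $0$ by Lemma 1(a). This proves (1).

The left side of (1) is $0$ or $\pm1$. So if every $\mu(v)$ is even, $p$ and $q$ agree at all clear points. The remaining points lie in at most $dn$ slabs of thickness $4\alpha$. The vertices of both objects, and hence the objects themselves, lie in one axis-parallel cube of side $L+2\alpha\le2L$. The error is therefore at most $4dn\alpha(2L)^{d-1}\le\epsilon$. Lemma 2 □

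## 5 General Orthogonal Shapes

In both dimensions the test forces a nonzero alternating sum near each vertex of the target. This uses up all the vertices of a consistent object, and Lemma 2 then applies.

**Theorem 2.** The class $O_n^2$ of closed orthogonal objects in the plane with $n$ vertices, double vertices counted twice, is $3n$-testable.

**Proof.** At a convex or concave vertex $v$ of $q$, one corner of $C_v$ has a label different from the other three. Test that corner and its two neighbors. At a double vertex, test all four corners. This uses at most $3n$ points.

Let $p\in O_n^2$ be consistent. In the first case $|\Delta_{C_v}p|\ge1$, whatever the value of $p$ at the fourth corner. In the second case $|\Delta_{C_v}p|=2$. By Lemma 1(b), $p$ has at least as many vertices in each $C_v$ as $q$ has. Both objects have $n$ vertices, so these numbers are equal and $p$ has no other vertices. The parity statement of Lemma 1(b), applied to $p$ and $q$ on $K_v$, shows that $\mu(v)$ is even. Lemma 2 completes the proof. Theorem 2 □

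In space the alternating sum of $q$ on $C_v$ can vanish. We therefore use one of the six *halves* of $C_v$ cut off by the axis-parallel planes through $v$.

**Theorem 3.** The class $O_n^3$ of closed orthogonal objects in space with $n$ vertices is $6n$-testable, and hence $8n$-testable.

**Proof.** Let $v$ be a vertex of the target $q$.

**Claim 3a.** Some half $B_v$ of $C_v$ has $\Delta_{B_v}q\ne0$.

**Proof.** Translate and scale so that $C_v=[-1,1]^3$, and suppose that all six halves have sum $0$. Let $F$ be the multilinear polynomial that equals $q$ on $\{\pm1\}^3$. It depends on all three variables, since $v$ is a vertex. For $y,z\in\{\pm1\}$ put $D(y,z)=F(1,y,z)-F(-1,y,z)$. Because $q$ is locally a union of closed octants,

$$q(0,y,z)=\max\bigl(F(1,y,z),F(-1,y,z)\bigr).$$

Thus $q(0,y,z)-q(-1,y,z)$ is the indicator of the set $\{D=1\}$, and $q(0,y,z)-q(1,y,z)$ is the indicator of $\{D=-1\}$. The halves $x\le0$ and $x\ge0$ have sum $0$, so each of these sets has as many points with $yz=1$ as with $yz=-1$. Each is therefore empty, a side of the square $\{\pm1\}^2$, or the whole square. The two sets are disjoint, and disjoint sides are parallel, so $D$ depends on at most one of $y,z$.

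Since $D=2\,\partial F/\partial x$, the variable $x$ shares monomials of $F$ with at most one other variable. The same holds for $y$ and for $z$. Three variables cannot all be paired off, so one of them, say $x$, shares a monomial with no other. Then $D$ is constant. If $D=0$, then $F$ does not depend on $x$. If $D=\pm1$, then $F$ depends only on $x$, because its values at the corners are $0$ and $1$. Both are contradictions. Claim 3a □

Let $\chi$ label a corner of $B_v$ by $1$ if its sign in $\Delta_{B_v}$ is positive, and by $0$ otherwise. Any $0/1$ function $f$ agrees with $\chi$ at exactly $4+\Delta_{B_v}f$ corners. By the claim, there are five corners at which $q$ agrees with $\chi$, or five at which it disagrees. Test these five corners and the point $v^*=v+(2\alpha,2\alpha,2\alpha)$. Over all vertices this uses at most $6n$ points.

Let $p\in O_n^3$ be consistent. The five corners force $\Delta_{B_v}p\neq0$, so by Lemma 1(a) there is a vertex of $p$ in $C_v$. This accounts for all $n$ vertices of $p$, and Lemma 2 applies. The point $v^*$ is clear, and a vertex $u$ of $q$ satisfies $u\le v^*$ exactly when $u\le v$. Hence (1) gives

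$$\sum_{u\le v}\mu(u)=p(v^*)-q(v^*)=0\qquad\text{for every vertex }v\text{ of }q.$$

A minimal $v$ with $\mu(v)\ne0$ would violate this equation. So every $\mu(v)$ is $0$, and $V(p\triangle q)\le\epsilon$ by Lemma 2. Theorem 3 □

The test in [RS95] uses the eight corners of each $C_v$, and an example shows why we depart from it. Lay one bar across two others:

$$q=\bigl([-1,1]\times[0,5]\times[0,1]\bigr)\ \cup\ \bigl([-2,2]\times([1,2]\cup[3,4])\times[-1,0]\bigr).$$

This object has $32$ vertices: the $24$ corners of the bars, and the eight points $(\pm1,k,0)$, $k=1,\dots,4$, where their edges cross. Form $p$ by shaving a layer of thickness $\delta$ from the bottom of the upper bar and adding a large, distant cube. Then $p$ consists of four disjoint boxes, so it too has $32$ vertices. Given any finite set that avoids the plane $z=0$, we can choose $\delta$ and the cube so that $p$ is consistent with $q$ and has arbitrarily large error. In particular, the corners of the cubes $C_v$ do not form a test set for $q$.

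The example also shows that the treatment of boundary points matters. If objects were built from half-open boxes $\prod_j[a_j,b_j)$, we could shave the tops of the lower bars instead, and no finite set would be a test set. Closedness is what lets Claim 3a detect the contact between the bars.

## 6 Conclusion

Each proof above forces all $n$ boxes, or all $n$ vertices, of an unknown object into known disjoint regions, after which the error is confined to thin slabs. No ordering of the rectangles, description of undetected strips, or list of three-dimensional vertex types is needed. For disjoint closed boxes the resulting test is optimal in every dimension. We have not determined the least number of points needed for $O_n^2$ or $O_n^3$.
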